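# Deep Density-Ratio Fitting Without Overlapping Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler particle transport moves particles using a fitted density ratio. Its error bound, like the later refinements, assumes that this ratio exists and is smooth. The assumption fails at the first iteration when the data lie near a $d$-dimensional manifold and the particles are Gaussian. We remove it. Our target is the minimizer of the least-squares Bregman score over nonnegative $L$-Lipschitz functions. It is defined for mutually singular distributions, and it equals the density ratio whenever that ratio is $L$-Lipschitz. One estimator, given only $L$, attains three rates that are free of the ambient dimension. For $d\ge5$ these are $n^{-2/(2+d)}$ under the original assumption, $n^{-1/d}$ for an arbitrary particle distribution, and $n^{-2/d}/(D+n^{-1/d})$ when the particles keep a distance $D\le1$ from the manifold. We prove matching lower bounds on the excess score for all $d$ and $D$, up to a logarithm when $d\in\{2,4\}$. A moment-matching argument shows that the three rates above are also optimal for the $L^2$ error, up to logarithms.

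## 1 Introduction

Many generative methods improve a cloud of particles by repeatedly comparing it with the data. In Euler particle transport (EPT; Gao et al., 2020), the comparison is the density ratio $r$ between the particle distribution $\mu$ and the target distribution $\nu$ on $\mathbb R^m$. The main statistical result for EPT (Gao et al., 2020, Theorem 4.1) concerns a target supported in a thin neighborhood of a $d$-dimensional manifold. If $r$ is bounded and Lipschitz, the deep least-squares density-ratio (LSDR) estimator based on $n$ draws from each distribution satisfies

$$\mathbb E\|\widehat R-r\|_{L^2(\nu)}^2=O\big(m\mathcal M\,n^{-2/(2+\mathcal M)}\big),\qquad \mathcal M=O(d\log m).\tag{1.1}$$

Sharper or more general bounds are available. Kpotufe (2017) gives rates for Lipschitz ratios in terms of the intrinsic dimension. Zheng et al. (2026) treat deep estimators with Bregman losses, including data near a manifold. Xu et al. (2025) allow unbounded ratios, and Holzmann and Meister (2026) remove logarithmic factors in the full-dimensional case.

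All these results require $\mu$ to have a regular density with respect to $\nu$. In EPT, this conflicts with the manifold hypothesis. A Gaussian reference has no density with respect to a target supported near a manifold, and it is not low-dimensional.

We propose to fit the LSDR score under a Lipschitz constraint, and to choose by validation among a few modifications of the fit. The population problem is well posed for every $\mu$ with a finite first moment. It returns the density ratio in the setting of (1.1).

We establish an error bound with no further assumption on $\mu$. Its rate is faster than that of (1.1) once $\mathcal M\ge2d$. It improves automatically to $n^{-2/(2+d)}$ when a Lipschitz ratio exists, and it is faster still when the supports are a fixed distance apart. The exponent $2/(2+d)$ is classical. Our contribution is the bound for general $\mu$, its sharp dependence on the distance between the supports, and the lower bounds.

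## 2 Lipschitz density-ratio fitting

Let $X_1,\dots,X_n\sim\nu$ and $Y_1,\dots,Y_n\sim\mu$ be independent, with $n\ge3$. Throughout, $\nu$ has compact support $S$ and $\mu$ has a finite first moment. None of our bounds depends on that moment.

**The regularized ratio** Fix $L>0$, and let $\mathcal F$ be the set of nonnegative $L$-Lipschitz functions on $\mathbb R^m$. The LSDR score (Kanamori et al., 2009) is

$$\mathfrak B(R)=\int R^2\,d\nu-2\int R\,d\mu .$$

By Lemma 3.1, it has a minimizer over $\mathcal F$ that is unique on $S$. We write $r=r[\nu,\mu]$ for the largest minimizer, which is the McShane extension

$$r(z)=\min_{x\in S}\{r(x)+L\|z-x\|\}.\tag{2.1}$$

The excess score is $\mathcal E(R)=\mathfrak B(R)-\mathfrak B(r)$. If $d\mu/d\nu$ exists and is $L$-Lipschitz, completing the square gives $r=d\mu/d\nu$ on $S$ and $\mathcal E(R)=\|R-r\|^2_{L^2(\nu)}$. This is the loss in (1.1).

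**Fitting** Take three disjoint blocks of $N=\lfloor n/3\rfloor$ pairs $(X_i,Y_i)$. Let $\hat\nu,\hat\mu$ be the empirical measures of the first block, and let $\mathcal X$ be the support of $\hat\nu$. The plain fit is $R^+=r[\hat\nu,\hat\mu]$.

**Flattening** The function $R^+$ is a minimum of cones, so it rises between the data points. For $s=0$ and for each power of two $s\in[1/n,1]$, we lower it to

$$R_s(z)=\sup\big\{(R^+(y)-L\|z-y\|)_+:\ \operatorname{dist}(y,\mathcal X)\ge s\big\}.\tag{2.2}$$

Then $R_s\in\mathcal F$ and $R_s\le R^+$, with equality wherever $\operatorname{dist}(\cdot,\mathcal X)\ge s$. In particular, $R_0=R^+$.

**Coarsening** For $K=1,2,4,\dots$ up to $N$, choose $K$ landmarks among the $X_i$ of the second block. Each new landmark is a point farthest from the earlier ones (Gonzalez, 1985). Let $Q$ map a point to its nearest landmark, and put $R^{(K)}=r[Q_\#\hat\nu,Q_\#\hat\mu]$. All ties are broken by index.

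**Validation** The estimator $\widehat R$ is the function, among all $R_s$ and $R^{(K)}$, with the smallest empirical score on the third block.

**Error analysis** For $\nu$ on a $d$-dimensional manifold, Section 4 gives the following bounds on both $\mathbb E\,\mathcal E(\widehat R)$ and $\mathbb E\|\widehat R-r\|_{L^2(\nu)}^2$.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Arbitrary $\mu$ | $n^{-2/3}$ | $n^{-1/2}\log n$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/d}$ |
| Lipschitz ratio | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-2/(2+d)}$ |
| Fixed gap from the manifold | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-1/2}\log n$ | $n^{-2/d}$ |

Each entry without a logarithm is the exact minimax order of the excess score. Every exponent is also optimal for the $L^2$ error.

## 3 Optimal transport associated with the fit

We first fix notation. Let $\mathfrak M\subset\mathbb R^m$ be compact and let $A\ge1$. We always assume (A1), and we use (A2) only where stated.

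**(A1)** The diameter of $\mathfrak M$ is at most $A$. For $0<h\le1$, $\mathfrak M$ is covered by at most $Ah^{-d}$ balls of radius $h$ centered in $\mathfrak M$.

**(A2)** $\mathfrak M$ is a union of at most $A$ images $\varphi([0,1]^d)$, where each map $\varphi$ and its derivative are $A$-Lipschitz.

Every compact $d$-dimensional $C^2$ submanifold satisfies both conditions for some $A$. We assume $\nu(\mathfrak M_\epsilon)=1$, where $\mathfrak M_\epsilon=\{x:\operatorname{dist}(x,\mathfrak M)\le\epsilon\}$ and $0\le\epsilon\le1$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(d,A,L)$. We write $\mathcal W_1$ for the Wasserstein distance of order one, and set

$$B=1+L(A+2),\qquad \mathcal F_0=\{R\in\mathcal F:\ \|R-L\operatorname{dist}(\cdot,\mathfrak M)\|_\infty\le3B\}.$$

**Lemma 3.1.**

(i) *The score has a minimizer over $\mathcal F$. All minimizers agree on $S$, and the largest satisfies (2.1).*

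(ii) *The measure $r\nu$ has mass one, and $r\le B$ on $\mathfrak M_\epsilon$.*

(iii) *If $\pi$ is a $\mathcal W_1$-optimal coupling of $r\nu$ and $\mu$, then $r(y)-r(x)=L\|y-x\|$ for $\pi$-almost every $(x,y)$.*

Any infimum of cones $a+L\|\cdot-x\|$ with $x\in\mathfrak M_\epsilon$ and $0\le a\le2B$ lies in $\mathcal F_0$. Applying the lemma also to the empirical measures, we get $r,R^+,R^{(K)}\in\mathcal F_0$. We have $R_s\in\mathcal F_0$ too, because $0\le R_s\le R^+$ and the two functions agree where $\operatorname{dist}(\cdot,\mathfrak M)\ge2$.

**Proposition 3.1.** *For every $R\in\mathcal F$,*

$$\mathcal E(R)=\|R-r\|^2_{L^2(\nu)}+2\int\{L\|y-x\|-R(y)+R(x)\}\,d\pi(x,y),\tag{3.1}$$

*and the integrand is nonnegative. For every $R\in\mathcal F_0$,*

$$\|R-r\|_{L^2(\mu)}^2\le12B\,\mathcal E(R).\tag{3.2}$$

**Remark 3.1.** Fast rates for LSDR usually rest on the inequality $\mu\le B\nu$. Inequality (3.2) replaces it, even for mutually singular measures. The last term of (3.1) matters for EPT as well. It forces a function with small excess score to decrease at nearly full slope, on average, along the transport segments from the particles to the data.

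## 4 Estimation error bounds

For $D\in[0,1]$ and $h\in(0,1]$, define

$$\ell(h)=\sqrt{h^2+2Dh},\qquad t(h)=\min\big\{1,(n\,\ell(h)^d)^{-1/2}\big\}.$$

Let $h_0$ solve $\ell(h_0)=n^{-1/d}$, and let $h_*\in(h_0,1)$ solve $t(h_*)=h_*$. Our upper and lower rates are

$$\psi_n(D)=\int_0^{h_*}t(h)\,dh,\qquad \underline\psi_n(D)=\max_{h_0\le h\le h_*}h\,t(h).$$

**Lemma 4.1.** *Uniformly in $D$, we have $\psi_n\ge\underline\psi_n\ge\max\{h_0,h_*^2\}\ge c\,(n^{-2/d}+n^{-4/(4+d)})$. Also $\psi_n\le C\underline\psi_n\log n$, and the logarithm can be omitted if $d\notin\{2,4\}$. For $d\ge5$,*

$$\psi_n(D)\asymp\frac{n^{-2/d}}{D+n^{-1/d}}.$$

*The orders of $\psi_n(0)$ and $\psi_n(1)$ are the first and last rows of the table.*

### 4.1 Upper bound

**Theorem 4.1.** *We have $\|\widehat R-r\|_{L^2(\nu)}^2\le\mathcal E(\widehat R)$, and the following bounds hold.*

(i) *For every $\mu$,*
$$\mathbb E\,\mathcal E(\widehat R)\le C\{\psi_n(0)+\epsilon\}.$$

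(ii) *Under (A2), for every $\mu$ and every $D\in(0,1]$,*
$$\mathbb E\,\mathcal E(\widehat R)\le C\big[\psi_n(D)+\epsilon+\mu\{y:\operatorname{dist}(y,\mathfrak M)<D\}\big].$$

(iii) *If $d\mu/d\nu$ exists and is $L$-Lipschitz,*
$$\mathbb E\,\mathcal E(\widehat R)\le C\{n^{-2/(2+d)}+\epsilon^2\}.$$

The estimator uses none of $\mathfrak M,d,A,\epsilon,D$. Part (iii) is the setting of (1.1), whose proof takes $\epsilon$ sufficiently small.

**Remark 4.1.** Consider the first step of EPT, with $\mu=N(0,I_m)$. A ball of radius $2D$ has $\mu$-mass at most $D^m2^{m/2}/\Gamma(m/2+1)\le3D^m$. By (A1), the last term in (ii) is at most $3AD^{m-d}$. For $m>d\ge5$, the choice $D^{m-d+1}=n^{-2/d}$ gives

$$\mathbb E\,\mathcal E(\widehat R)\le C\big\{n^{-\frac2d\cdot\frac{m-d}{m-d+1}}+\epsilon\big\}.$$

The exponent improves with the ambient dimension. It exceeds $2/(2+d)$ as soon as $m>3d/2$.

### 4.2 Lower bounds

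In this subsection, $\mathfrak M=[0,1]^d\times\{0\}\subset\mathbb R^m$ with $m>d$, and $n\ge n_0(d,L)$. Let $\mathcal P_D$ be the set of pairs $(\nu,\mu)$ with $\nu(\mathfrak M)=1$ and $\operatorname{dist}(\operatorname{supp}\mu,\mathfrak M)\ge D$.

**Theorem 4.2.** *Let $\widetilde R$ be any estimator with values in $\mathcal F$.*

(i) *For every $D\in[0,1]$, $\ \sup_{\mathcal P_D}\mathbb E\,\mathcal E(\widetilde R)\ge c\,\underline\psi_n(D)$.*

(ii) *Over the pairs in $\mathcal P_0$ with an $L$-Lipschitz ratio, the supremum is at least $c\,n^{-2/(2+d)}$.*

(iii) *Suppose $m\ge1+\log_2n$. Over the pairs with $\nu(\mathfrak M_\epsilon)=1$, the supremum is at least $c\epsilon$. Over those that also have an $L$-Lipschitz ratio, it is at least $c\epsilon^2$.*

Theorem 4.2 leaves open whether the slow rates come only from the transport term in (3.1). The next result shows that they do not.

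**Theorem 4.3.** *For every $D\in[0,1]$ and every estimator $\widetilde R$,*

$$\sup_{\mathcal P_D}\mathbb E\|\widetilde R-r\|^2_{L^2(\nu)}\ge c\left\{h_*^2+\frac{(n\log n)^{-2/d}}{D+(n\log n)^{-1/d}}\right\}.$$

In particular, for $d\ge3$, no estimator keeps the $L^2$ rate $n^{-2/(2+d)}$ for all $\mu$.

## 5 Implementation

For finitely supported measures, computing $r[\cdot,\cdot]$ is a convex quadratic program. Its variables are the values $R_i$ at the atoms $z_i$. Its constraints are $R_i\ge0$ and $R_i-R_j\le L\|z_i-z_j\|$. The procedure is as follows.

- Solve the programs for $R^+$ and the $R^{(K)}$, and extend the solutions by (2.1).
- Evaluate these fits and the functions (2.2) on the third block, and select $\widehat R$.
- Store the values of $\widehat R$ on $\mathcal X$ in the network described below.

The functions $R_s$ with $s>0$ are needed only for Theorem 4.1(ii). We make no claim about the cost of evaluating them.

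**Proposition 5.1.** *From the values of $\widehat R$ on $\mathcal X$, one can construct a ReLU network $\widehat R_\phi$ of depth $O(\log n+\log^2(2m))$ and size $O(nm\log(2m))$ such that $\mathbb E\|\widehat R_\phi-r\|^2_{L^2(\nu)}$ obeys all three bounds of Theorem 4.1.*

This network is larger than the one in (1.1). Its statistical complexity is controlled by the Lipschitz constraint and by coarsening, rather than by its size.

## 6 Related Work

The constrained score is the dual form of a Lipschitz-regularized $\chi^2$-divergence. Lemma 3.1 is an instance of the duality developed by Birrell et al. (2022). Gu et al. (2022) use such divergences for particle transport without absolute continuity, and Chen et al. (2024) bound the error in estimating their values. Our results concern the optimizing function.

Two ideas in the upper bound come from empirical optimal transport. Hundrieser et al. (2024) observed that a dual potential is only as complex as its restriction to the simpler of the two supports. They and Manole and Niles-Weed (2024) use semiconcavity to obtain rates $n^{-2/d}$ for smooth costs. Vacher and Vialard (2023) give fast rates for unbalanced quadratic transport under regularity assumptions on the potentials. We add the variance bound (3.2), an entropy estimate that is uniform in the gap, and a flattening step that needs no knowledge of the manifold.

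In regression, the contrast between $n^{-2/(2+d)}$ for well-specified models and $n^{-1/d}$ for excess risk under misspecification is due to Rakhlin et al. (2017). Theorem 4.3 shows that in our problem the slower rate governs the minimizer itself. Its proof uses moment matching as in support-size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). Niles-Weed and Rigollet (2022) applied that technique to the value of a Wasserstein distance. Our additional step is a chain construction that turns undetectable fine structure into a large-scale tilt of $r$.

## 7 Conclusion and future work

Density-ratio fitting adapts to the dimension of the target even when the particle distribution is high-dimensional and has no density with respect to the target. We determined the minimax excess score as a function of the gap, up to a logarithm for $d\in\{2,4\}$.

For the $L^2$ error, the difference between $n$ and $n\log n$ remains open. So does the rate for $d=3$ and $n^{-1/3}\ll D\ll n^{-1/5}$. Like (1.1), our bounds concern one fit from independent samples. They do not establish convergence of the full particle iteration.

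## References

- A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.
- J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis and L. Rey-Bellet (2022). $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR* 23.
- E. Bronshtein (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Z. Chen, H. Gu, M. Katsoulakis, L. Rey-Bellet and W. Zhu (2024). Robust generative learning with Lipschitz-regularized $\alpha$-divergences allows minimal assumptions on target distributions. Preprint.
- Y. Gao, J. Huang, Y. Jiao, J. Liu, X. Lu and Z. Yang (2020). Generative learning with Euler particle transport. arXiv:2012.06094.
- T. Gonzalez (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.
- H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet and M. Katsoulakis (2022). Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. arXiv:2210.17230.
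- H. Holzmann and A. Meister (2026). Local polynomial density ratio estimation. arXiv:2609.38412.
- S. Hundrieser, T. Staudt and A. Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
- T. Kanamori, S. Hido and M. Sugiyama (2009). A least-squares approach to direct importance estimation. *JMLR* 10.
- S. Kpotufe (2017). Lipschitz density-ratios, structured data, and data-driven tuning. *AISTATS*.
- T. Manole and J. Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34.
- J. Niles-Weed and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- A. Rakhlin, K. Sridharan and A. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.
- A. Vacher and F.-X. Vialard (2023). Semi-dual unbalanced quadratic optimal transport: fast statistical rates and convergent algorithm. *ICML*.
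- G. Valiant and P. Valiant (2011). Estimating the unseen. *STOC*.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- S. Xu, Z. Yu and J. Huang (2025). Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.
- S. Zheng, G. Shen, Y. Lin and J. Huang (2026). Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. *JMLR* 27(15).

## A Appendix: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** (i) Fix $x_0\in S$. By the Lipschitz bound, $\mathfrak B(R)\to\infty$ uniformly as $R(x_0)\to\infty$. The Arzelà–Ascoli theorem and dominated convergence therefore give a minimizer. Strict convexity of the square and continuity give uniqueness on $S$. Formula (2.1) is the largest $L$-Lipschitz extension from $S$, and passing to it cannot increase the score.

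(ii) For $a\ge0$, both $r+a$ and $(r-a)_+$ lie in $\mathcal F$. Differentiating their scores at $a=0+$ gives

$$1\le\int r\,d\nu\le\mu\{r>0\}\le1.$$

Thus $r\le1$ somewhere on $S$. Since $\mathfrak M_\epsilon$ has diameter at most $A+2$, we get $r\le B$ there.

(iii) The first-order condition on the convex set $\mathcal F$ says that $r$ maximizes $\int R\,d(\mu-r\nu)$ over $\mathcal F$. Both measures have mass one, and every $L$-Lipschitz $f$ is the dominated limit of $(f+k)_+-k$ as $k\to\infty$. So $r$ is a maximizer among all $L$-Lipschitz functions. Kantorovich–Rubinstein duality gives

$$\int\{r(y)-r(x)\}\,d\pi=L\,\mathcal W_1(r\nu,\mu)=\int L\|y-x\|\,d\pi.$$

The left integrand never exceeds the right one, so they agree almost surely. ∎

**Proof of Proposition 3.1.** Put $u=R-r$ and $w(x,y)=u(x)-u(y)$. Expanding the square gives

$$\mathcal E(R)=\int u^2d\nu+2\int u\,d(r\nu-\mu)=\int u^2d\nu+2\int w\,d\pi.$$

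By Lemma 3.1(iii), $w=L\|y-x\|-R(y)+R(x)\ge0$ almost surely. This proves (3.1). If $R\in\mathcal F_0$, then $|u|\le6B$ and $0\le w\le12B$. Hence

$$\int u^2d\mu\le2\int u^2r\,d\nu+2\int w^2d\pi\le2B\int u^2d\nu+24B\int w\,d\pi\le12B\,\mathcal E(R).\qquad∎$$

### A.2 Proofs of the upper bounds

**Proof of Lemma 4.1.** Since $t$ is nonincreasing, $\psi_n\ge\underline\psi_n$. The values of $h\,t(h)$ at the two endpoints are $h_0$ and $h_*^2$. We have

$$h_0=\sqrt{D^2+n^{-2/d}}-D\asymp\frac{n^{-2/d}}{D+n^{-1/d}}.$$

From $h_*^2=1/(n\ell(h_*)^d)$ and $h\le\ell(h)\le\sqrt{3h}$, we get $c\,n^{-2/(4+d)}\le h_*\le n^{-1/(2+d)}$. The lower order is attained at $D=1$ and the upper at $D=0$.

Next, $\psi_n=h_0+\int_{h_0}^{h_*}h\,t(h)\,dh/h$. On this interval,

$$h\,t(h)\asymp\begin{cases}n^{-1/2}D^{-d/4}h^{1-d/4},&h\le D,\\ n^{-1/2}h^{1-d/2},&h\ge D.\end{cases}$$

The integral is at most $\underline\psi_n\log(1/h_0)$. It is at most $C\underline\psi_n$ when both exponents of $h$ are nonzero. For $d\ge5$ both are negative, so $\psi_n\asymp h_0$. Integrating at $D=0$ and $D=1$ gives the table. ∎

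Let $\widehat{\mathcal E}(R)$ be the average, over one block, of

$$g_R(X,Y)=R(X)^2-r(X)^2-2\{R(Y)-r(Y)\}.$$

Its mean is $\mathcal E(R)$. For $R,R'\in\mathcal F_0$, the definition of $\mathcal F_0$ and Proposition 3.1 give

$$|g_R|\le C,\qquad \mathbb Eg_R^2\le C\,\mathcal E(R),\qquad |g_R-g_{R'}|\le C\|R-R'\|_\infty.\tag{A.1}$$

Let $\mathcal N(\mathcal G,h)$ be the least number of sets of diameter at most $h$, in the supremum norm on $\mathbb R^m$, that cover $\mathcal G$.

**Lemma A.1.** *(a) For fixed $R_1,\dots,R_M\in\mathcal F_0$, we have $\mathbb E\max_j(\mathcal E-2\widehat{\mathcal E})(R_j)\le C(\log M)/n$.*

*(b) Suppose a nonrandom class $\mathcal G\subset\mathcal F_0$ satisfies*

$$\log\mathcal N(\mathcal G,h)\le C\,\ell(h)^{-d},\qquad0<h\le1.\tag{A.2}$$

*Then $\mathbb E\sup_{\mathcal G}(\mathcal E-2\widehat{\mathcal E})\le C\psi_n(D)$.*

**Proof.** (a) For a small constant $a>0$, (A.1) gives

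$$\mathbb Ee^{-2ag_R}\le1-2a\mathcal E(R)+4a^2\mathbb Eg_R^2\le e^{-a\mathcal E(R)}.$$

So $\mathbb E\exp\{aN(\mathcal E-2\widehat{\mathcal E})(R)\}\le1$. Sum over the $M$ functions and apply Jensen's inequality.

(b) For $j\ge0$, let $a_j=2^{-j}h_*$. Partition $\mathcal G$ into $\mathcal N(\mathcal G,a_j)$ pieces of diameter at most $a_j$. Choose a representative of each piece, and let $P_jR$ represent the piece containing $R$. At level $0$, choose each representative to have excess score within $1/n$ of the infimum over its piece. With $Z=\mathcal E-\widehat{\mathcal E}$, we have $\mathcal E-2\widehat{\mathcal E}=2Z-\mathcal E$, and therefore

$$(\mathcal E-2\widehat{\mathcal E})(R)\le(\mathcal E-2\widehat{\mathcal E})(P_0R)+\frac1n+2\sum_{j\ge1}\{Z(P_jR)-Z(P_{j-1}R)\}.$$

By (a), the first term has expected supremum at most $C\ell(h_*)^{-d}/n=Ch_*^2$.

The $j$th increment ranges over at most $\exp\{C\ell(a_j)^{-d}\}$ centered averages, whose summands are bounded by $Ca_j$. This bound and Hoeffding's maximal inequality show that its expected supremum is at most $Ca_jt(a_j)$. Finally, $\sum_ja_jt(a_j)\le2\psi_n(D)$ because $t$ is nonincreasing. ∎

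Let $\mathcal G_0\subset\mathcal F_0$ consist of all infima of nonempty families of cones $a+L\|\cdot-x\|$ with $x\in\mathfrak M$ and $0\le a\le2B$.

**Lemma A.2.** *For $0<h\le1$, $\ \log\mathcal N(\mathcal G_0,h)\le Ch^{-d}$.*

**Proof.** Each $R\in\mathcal G_0$ satisfies $R(z)=\min_{x\in\mathfrak M}\{R(x)+L\|z-x\|\}$. So the supremum distance between two members equals their supremum distance on $\mathfrak M$, where they take values in $[0,3B]$.

We count as Kolmogorov and Tikhomirov did. At level $j\ge0$, record $\lfloor2^jR(x)\rfloor$ on a $2^{-j}$-net of $\mathfrak M$ with at most $A2^{jd}$ points. Each entry has at most $C$ possible values, by boundedness at level $0$ and by the Lipschitz condition, given the previous level, thereafter. Thus there are at most $\exp(C2^{jd})$ records up to level $j$. Functions with the same record differ by at most $(1+2L)2^{-j}$. ∎

Put $\Omega=\{y:\operatorname{dist}(y,\mathfrak M)\ge D\}$.

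**Lemma A.3.** *Let $D\in[0,1]$, and assume (A2) if $D>0$. There are a nonrandom value $s$ among those in (2.2), a nonrandom class $\mathcal G\subset\mathcal G_0$ satisfying (A.2), and a random $\bar R\in\mathcal G$ such that*

$$R_s=R^+\ \text{on }\Omega,\qquad R_s-\eta\le\bar R\le R^++\eta\ \text{on }\mathbb R^m,\qquad\eta=C(\epsilon+1/n).$$

**Proof.** *Case $D\le16\epsilon+4/n$.* Take $s=0$. Move each apex of $R^+$ to a nearest point of $\mathfrak M$. This changes the function by at most $L\epsilon$ and gives a member of $\mathcal G_0$.

If $D=0$, take $\mathcal G=\mathcal G_0$. Otherwise, let $\mathcal G$ contain one function from each piece of a minimal diameter-$D$ cover of $\mathcal G_0$, at an extra error $D$. In both cases, Lemma A.2 gives $\log\mathcal N(\mathcal G,h)\le C\max\{h,D\}^{-d}\le C\ell(h)^{-d}$.

*Case $D>16\epsilon+4/n$.* Take a power of two $s\in[D/4,D/2]$. Points of $\Omega$ are at distance at least $D-\epsilon\ge s$ from $\mathcal X$, so $R_s=R^+$ on $\Omega$.

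Divide each chart domain into cubes of side $a=1/\lceil16A\sqrt d/D\rceil$, and call their images cells. There are at most $CD^{-d}$ cells, each of diameter at most $D/16$. Let $\mathfrak M'$ be the union of the cells within distance $\epsilon$ of $\mathcal X$, and define

$$\bar R(z)=\min_{x\in\mathfrak M'}\{R_s(x)+L\|z-x\|\}.$$

Since $R_s\le R^+\le B$ on $\mathfrak M$, we have $\bar R\in\mathcal G_0$. Also $\bar R\ge R_s$, with equality on $\mathfrak M'$. Every point of $\mathcal X$ is within $\epsilon$ of $\mathfrak M'$, so (2.1) for $R^+$ gives $\bar R\le R^++2L\epsilon$.

Let $\mathcal G$ be the set of all functions $\bar R$ that can arise from a sample. For $h\ge D$, (A.2) follows from Lemma A.2. It remains to treat $h<D$.

Consider a selected cell $\varphi(v_0+a[0,1]^d)$. Its points are within $D/8$ of $\mathcal X$. They are therefore at distance at least $D/8$ from every $y$ allowed in (2.2). So the gradient of $v\mapsto\|\varphi(v)-y\|$ is $(A+8A^2/D)$-Lipschitz on the cube. A supremum of convex functions is convex, so for a suitable constant $C_1$,

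$$w\mapsto D^{-1}\{R_s(\varphi(v_0+aw))-R_s(\varphi(v_0))\}+C_1\|w\|^2\tag{A.3}$$

is convex on $[0,1]^d$. It is also bounded by $C$ and $C$-Lipschitz. Bronshtein's theorem states that, for $0<\xi\le1$, all such functions can be covered by $\exp(C\xi^{-d/2})$ sets of supremum diameter $\xi$.

Classify $\bar R$ by the following data.

1. The selected cells, and the piece containing $\bar R$ in a minimal diameter-$D$ cover of $\mathcal G_0$. There are at most $\exp(CD^{-d})$ choices.
2. The value $\bar R(\varphi(v_0))$ to accuracy $h/2$, for each selected cell. Given item 1, there are at most $CD/h$ choices per cell.
3. The function (A.3) to accuracy $h/(2D)$, for each selected cell. There are at most $\exp\{C(D/h)^{d/2}\}$ choices per cell.

Two functions with the same data differ by at most $h$ on $\mathfrak M'$, and hence everywhere. The logarithm of the number of classes is at most $CD^{-d}(D/h)^{d/2}\le C\ell(h)^{-d}$. ∎

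**Proof of Theorem 4.1.** The first assertion follows from (3.1). Since $\mathcal E\le C$ on $\mathcal F_0$, we may assume that $n$ is large.

There are at most $C\log n$ candidates. Apply Lemma A.1(a) to the third block, conditionally on the other two. For each candidate $R$ with a nonrandom index, this gives

$$\mathbb E\,\mathcal E(\widehat R)\le2\,\mathbb E\,\mathcal E(R)+C(\log n)/n.$$

By Lemma 4.1, the last term is absorbed by each claimed bound. So it suffices to find one good candidate in each case.

*Parts (i) and (ii).* Take $s$, $\mathcal G$ and $\bar R$ from Lemma A.3, with $D=0$ for part (i). Let $\widehat{\mathcal E}$ refer to the first block. Members of $\mathcal F_0$ are bounded on $\mathfrak M_\epsilon$ and differ by at most $6B$ everywhere. The inequalities of Lemma A.3 therefore give

$$\mathcal E(R_s)\le\mathcal E(\bar R)+C\eta+C\mu(\Omega^c),\qquad \widehat{\mathcal E}(\bar R)\le\widehat{\mathcal E}(R^+)+C\eta+C\hat\mu(\Omega^c).$$

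Since $R^+$ minimizes the empirical score, $\widehat{\mathcal E}(R^+)\le0$. Hence

$$\mathbb E\,\mathcal E(R_s)\le\mathbb E\sup_{\mathcal G}(\mathcal E-2\widehat{\mathcal E})+C\eta+C\mu(\Omega^c),$$

and Lemma A.1(b) completes these two parts.

*Part (iii).* For any $h\in(0,1]$, partition $\mathfrak M_\epsilon$ into at most $Ah^{-d}$ sets of diameter at most $2(h+\epsilon)$. Since $p(1-p)^N\le1/N$ on $[0,1]$, a fresh $X\sim\nu$ satisfies

$$\mathbb P\{X\text{ is farther than }2(h+\epsilon)\text{ from all }X_i\text{ of a given block}\}\le Ah^{-d}/N.\tag{A.4}$$

Take $h=n^{-1/(2+d)}$ and a power of two $K\in[Ah^{-d},2Ah^{-d}]$. Every $X_i$ of the second block is within $2(h+\epsilon)$ of a landmark. Otherwise, the greedy rule would produce $K+1$ points in distinct sets of the partition. By (A.4), $q=\int\|x-Qx\|^2d\nu$ therefore satisfies

$$\mathbb Eq\le C(h^2+\epsilon^2+K/n).$$

Condition on the landmarks $z_j$. Let $\nu_j,\hat\nu_j,\hat\mu_j$ be the masses of their Voronoi cells. We discard cells with $\nu_j=0$, which also have $\mu$-mass zero. Put

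$$u_j=R^{(K)}(z_j)-r(z_j),\qquad e_j=\hat\mu_j-r(z_j)\hat\nu_j.$$

Comparing $R^{(K)}$ with $r$ in the coarsened score gives $\sum\hat\nu_ju_j^2\le2\sum e_ju_j$. Since $|u_j|\le B$,

$$\sum_j\nu_ju_j^2\le\sum_j|u_j|\,\big(B|\nu_j-\hat\nu_j|+2|e_j|\big).$$

By Cauchy–Schwarz, the left side is at most $\sum_j(B|\nu_j-\hat\nu_j|+2|e_j|)^2/\nu_j$.

Because $\mu=r\nu\le B\nu$, both $\hat\nu_j$ and $e_j$ have variance at most $C\nu_j/n$. The mean of $e_j$ is the $\nu$-integral of $r-r(z_j)$ over the $j$th cell, so $\sum_j(\mathbb Ee_j)^2/\nu_j\le L^2q$. Thus the conditional mean of $\sum\nu_ju_j^2$ is at most $C(K/n+q)$. Finally,

$$\mathcal E(R^{(K)})=\|R^{(K)}-r\|^2_{L^2(\nu)}\le2\sum_j\nu_ju_j^2+8L^2q,$$

and $K/n\le Ch^2$. ∎

### A.3 Proofs of the lower bounds

Fix $h$, and write $\ell=\ell(h)$ and $b=Lh$. For $x\in\mathfrak M$, let $x^\uparrow$ be $x$ shifted by $D$ in coordinate $d+1$. When $D=0$, we allow any $x\in\mathbb R^m$ and put $x^\uparrow=x$. Since $\sqrt{D^2+\ell^2}=D+h$, we have two facts.

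**(F1)** If $R\in\mathcal F$ and $\|x-x'\|=\ell$, then $R(x^\uparrow)-LD\le\min\{R(x),R(x')+b\}$.

**(F2)** Let $f\ge0$ be $(b/\ell)$-Lipschitz on a finite $\ell$-separated set $G$ of such points. Its extension $R=\min_{x\in G}\{f(x)+L\|\cdot-x\|\}$ satisfies $R(x)=f(x)$ and $R(x^\uparrow)=f(x)+LD$ for $x\in G$.

Fact (F1) is the Lipschitz condition. Fact (F2) holds because $h\le\ell$ and because, by convexity, $\sqrt{D^2+v^2}-D\ge hv/\ell$ for $v\ge\ell$.

**Lemma A.4.** *Let $\nu$ be uniform on an $\ell$-separated set formed by $K$ disjoint pairs $(x_j,x_j')$ with $\|x_j-x_j'\|=\ell$. Let*

$$0<\tau\le\tfrac14\min\{1,\sqrt{K/n}\},\qquad\lambda=\min\{\tau,b/2\}.$$

*For $\omega\in\{\pm1\}^K$, let $\mu_\omega$ give mass $(1+\omega_j\tau)/(2K)$ to $x_j^\uparrow$ and mass $(1-\omega_j\tau)/(2K)$ to $x_j'^\uparrow$. In the worst case over $\omega$, every $\mathcal F$-valued estimator has expected excess score at least $\tau\lambda/4$, and every estimator has mean squared $L^2(\nu)$ error at least $\lambda^2/4$.*

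**Proof.** Let $R\in\mathcal F$, and drop the index $j$. Put

$$\alpha=\min\{R(x),R(x')+b\},\qquad\alpha'=\min\{R(x'),R(x)+b\},\qquad v=(\alpha-\alpha')/2.$$

Then $|v|\le b/2$, and $v$ has the sign of $R(x)-R(x')$. By (F1), the contribution of this pair to $2K\{\mathfrak B(R)+2LD\}$ is at least

$$\alpha^2+\alpha'^2-2(1+\omega\tau)\alpha-2(1-\omega\tau)\alpha'\ge-2+2v^2-4\omega\tau v\ge-2+2\lambda^2-4\tau\lambda.$$

By (F2), the values $1+\omega_j\lambda$ at $x_j$ and $1-\omega_j\lambda$ at $x_j'$ attain this bound for all pairs at once. So they are the values of $r$.

Call pair $j$ wrong if $\omega_j\{R(x_j)-R(x_j')\}\le0$. A wrong pair contributes at least $-2$ above, and so adds at least $\tau\lambda/K$ to $\mathcal E(R)$. For any function $R$, it also adds at least $\lambda^2/K$ to $\|R-r\|^2_{L^2(\nu)}$.

Flipping one sign changes the law of the sample by at most $8n\tau^2/K\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. So, as in Assouad's lemma, each pair is wrong with probability at least $1/4$ when $\omega$ is uniform. ∎

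**Proof of Theorem 4.2.** (i) Let $h\in[h_0,h_*]$. For large $n$ we have $\ell\le1$, and the grid of spacing $\ell$ in the cube contains $K\ge c\ell^{-d}$ disjoint neighboring pairs. So $\tau=c_1t(h)$ is allowed for a small constant $c_1\le L/2$. Since $t(h)\ge h$, we have $\lambda\ge c_1h$. Lemma A.4 gives the lower bound $c\,h\,t(h)$.

(ii) Take $D=0$ and $h=h_*=n^{-1/(2+d)}$ in this construction. Then $\tau\le b/2$, so every $d\mu_\omega/d\nu$ is $L$-Lipschitz.

(iii) For $\epsilon>0$, take $D=0$ and $h=\ell=\epsilon/4$. By volume comparison, the ball of radius $\epsilon/2$ about the origin in $\mathbb R^{m-1}\times\{0\}$ contains at least $2^{m-1}\ge n$ points that are $\ell$-separated. Pair each with its shift by $\ell$ in the last coordinate. All these points lie in $\mathfrak M_\epsilon$. Apply Lemma A.4 with $\tau=1/4$ for the first claim, and with $\tau=\min\{1/4,b/2\}$ for the second. ∎

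**Lemma A.5.** *For $M\ge4$ and $k\ge1$, there are probability measures $\Pi_0$ on $[1,Mk^2]$ and $\Pi_1$ on $[0,Mk^2]$ with the same first $k$ moments. Their common mean is at most $13$, and $\Pi_1\{0\}\ge1-17/M$.*

**Proof.** Let $T=\{1,M/2\}\cup\{Mi^2:1\le i\le k\}$, and put $c_x=\prod_{x'\in T\setminus\{x\}}x'/(x'-x)$. By Lagrange interpolation, $p(0)=\sum_{x\in T}c_xp(x)$ for every polynomial $p$ of degree at most $k$. We have

$$\prod_{j\le k,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2,\qquad\prod_{j\ge1}\Big(1-\frac1{2j^2}\Big)^{-1}\le3.$$

It follows that

$$|c_{Mi^2}|\le\frac{2}{(Mi^2-1)(2i^2-1)}\le\frac4{Mi^4},\qquad|c_{M/2}|\le\frac{3}{M/2-1}\le\frac{12}M.$$

The coefficient at the node $1$ is positive. Therefore $\sum c_x^-\le17/M$ and $\sum c_x^-x\le13$. The measures $\sum c_x^+\delta_x$ and $\delta_0+\sum c_x^-\delta_x$ have equal moments of orders $0,\dots,k$. Divide both by their common mass, which is at least one. ∎

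**Proof of Theorem 4.3.** The bound $ch_*^2$ follows from Lemma A.4, applied as in Theorem 4.2(i) with $h=h_*$. We prove the other bound in three steps.

*Step 1: construction.* Let $M=10^6$ and $k=\lceil2\log_2n\rceil$. Choose $h$ so that $\ell=\kappa(n\log n)^{-1/d}$, where the small constant $\kappa$ is fixed in Step 3. Since $b\asymp\ell^2/(D+\ell)$, it suffices to prove the lower bound $cb$.

Let $\gamma=\min\{1/12,\sqrt{L/3}\}$, and let $J$ be the largest even integer not exceeding $\gamma b^{-1/2}$. For large $n$ we have $b\le1$ and $J\asymp b^{-1/2}$. Also $J\ell\le1$, because $b\ge L\ell^2/3$.

A *chain* consists of the $J+1$ points

$$(\ell(2iJ+j),\,z),\qquad0\le j\le J,$$

for a fixed integer $i\ge0$ and a fixed $z\in2\ell\mathbb Z^{d-1}$. Keep all chains contained in the cube. A *link* $e=(e^-,e^+)$ is a pair of consecutive points of a chain, and the number of links is $K\asymp\ell^{-d}$. Let $V$ be the set of the $2K/J$ endpoints of chains.

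Given weights $\theta_e\ge0$ with average $\bar\theta$, put $W=\bar\theta+5/2$. Define $(\nu,\mu)\in\mathcal P_D$ by

$$W\nu=\frac1K\sum_e\Big(\theta_e\delta_{e^-}+\tfrac12\delta_{e^+}\Big)+\frac JK\sum_{x\in V}\delta_x,$$

$$W\mu=\frac1K\sum_e\Big(\theta_e\delta_{(e^+)^\uparrow}+\tfrac12\delta_{(e^-)^\uparrow}\Big)+\frac JK\sum_{x\in V}\delta_{x^\uparrow}.$$

Under hypothesis $H_i$, $i=0,1$, the weights are independent draws from $\Pi_i$. The variance of $\bar\theta$ is at most $M^2k^4/K\to0$. So under either hypothesis, $W\le16$ with probability tending to one.

*Step 2: the hypotheses tilt $r$ differently.* Assume $W\le16$. Put $\Delta_eR=R(e^+)-R(e^-)$, and define the average slope

$$\sigma(R)=\frac1{Kb}\sum_e\Delta_eR.$$

The sum telescopes along each chain, and each endpoint has $\nu$-mass at least $J/(KW)$. Hence, for any function $R$,

$$|\sigma(R)-\sigma(r)|\le\frac{16}{Jb}\,\|R-r\|_{L^2(\nu)}.\tag{A.5}$$

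Let $\Gamma(R)=W\{\int R\,d(\mu-\nu)-LD\}$. Then

$$W\{\mathfrak B(R)+1+2LD\}=W\int(R-1)^2d\nu-2\Gamma(R).$$

By (F1),

$$\Gamma(r)\le\frac1K\sum_e\Big(\theta_e\min\{\Delta_er,b\}-\tfrac12\Delta_er\Big).\tag{A.6}$$

Let $f$ be a function on the chain points as in (F2), identified with its extension. Then $\Gamma(f)=K^{-1}\sum_e(\theta_e-\tfrac12)\Delta_ef$. If also $|f-1|\le Jb$ on the chain points, the optimality of $r$ gives

$$\Gamma(f)-\Gamma(r)\le\tfrac12WJ^2b^2\le b/16.\tag{A.7}$$

Under $H_0$, take $f(x)=1+b\operatorname{dist}(x_1/\ell,2J\mathbb Z)$. This function satisfies both conditions and has $\Delta_ef=b$ on every link. Since every $\theta_e\ge1$, (A.6) and (A.7) yield

$$\frac b{16}\ge\frac1K\sum_e\Big\{\theta_e(b-\Delta_er)_+-\tfrac12(b-\Delta_er)\Big\}\ge\frac b2\{1-\sigma(r)\}.$$

Thus $\sigma(r)\ge7/8$.

Under $H_1$, group the links of each chain into consecutive pairs $(e,e')$. Set $f=1$ at the even positions. At the middle point of each pair, set $f=1\pm b$, choosing the sign so that $f$ increases along the link of larger weight. Distinct middle points are at least $2\ell$ apart, so (F2) applies. We obtain

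$$\Gamma(f)=\frac bK\sum_{(e,e')}|\theta_e-\theta_{e'}|=b(\bar\theta-\zeta),\qquad\zeta=\frac2K\sum_{(e,e')}\min\{\theta_e,\theta_{e'}\}.$$

On the other hand, (A.6) gives $\Gamma(r)\le b\{\bar\theta-\sigma(r)/2\}$. By (A.7), $\sigma(r)\le2\zeta+1/8$. Moreover,

$$\mathbb E\zeta\le\mathbb E\theta_e\cdot\mathbb P(\theta_{e'}\ne0)\le221/M.$$

By Markov's inequality, $\zeta\le1/16$ with probability at least $0.99$. On that event, $\sigma(r)\le1/4$.

*Step 3: the hypotheses cannot be distinguished.* Given the weights, consider independent Poisson processes with intensities $nW\nu$ and $nW\mu$. Since $W\ge5/2$, each has at least $n$ points with probability $1-o(1)$, uniformly in the weights. On that event, selecting $n$ points at random from each produces the two samples.

The processes can be generated, without knowledge of the weights, from independent counts

$$N_e\sim\operatorname{Poisson}(2n\theta_e/K).$$

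Indeed, split each count by fair coin flips between the atom $e^-$ of the first process and the atom $(e^+)^\uparrow$ of the second. Then add the parts of the processes that do not involve $\theta$.

The Poisson means are at most $\Lambda=2nMk^2/K$, and their first $k$ moments agree under $H_0$ and $H_1$. Expand the exponential in each Poisson probability $e^{-\lambda}\lambda^j/j!$. The terms of total degree at most $k$ cancel, so the $\ell^1$ distance between the two laws of $N_e$ is at most

$$\sum_{i+j>k}\frac{\Lambda^{i+j}}{i!\,j!}=\sum_{q>k}\frac{(2\Lambda)^q}{q!}\le\sum_{q>k}\Big(\frac{2\mathrm e\Lambda}k\Big)^q.$$

Choose $\kappa$ so that $K\ge8\mathrm eMnk$. The last sum is then at most $2^{-k}$. Under each hypothesis the counts are independent, so their joint laws differ by at most $K2^{-k}=o(1)$ in total variation.

Consequently, the test that chooses $H_0$ when $\sigma(\widetilde R)\ge1/2$ errs with probability at least $1/2-o(1)$ under one of the hypotheses. Under that hypothesis, Step 2 shows that, for large $n$, with probability at least $1/3$ we have both $W\le16$ and $|\sigma(\widetilde R)-\sigma(r)|\ge1/4$. By (A.5), the average risk is at least $\frac13(Jb/64)^2\ge cb$. ∎

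### A.4 Proof for Section 5

**Proof of Proposition 5.1.** We approximate the Euclidean norm by the folding construction of Ben-Tal and Nemirovski (2001). Start from $(|u|,|v|)\in\mathbb R^2$. At step $j=1,\dots,k$, rotate by $-\pi/2^{j+1}$ and take the absolute value of the second coordinate. Each step preserves length, and after step $j$ the angle lies in $[0,\pi/2^{j+1}]$. So the final first coordinate lies between $\cos(\pi/2^{k+1})\sqrt{u^2+v^2}$ and $\sqrt{u^2+v^2}$.

Compose these maps along a binary tree of depth $q=\lceil\log_2(2m)\rceil$, padding the input with zeros and taking $k=q+1$. Since $\cos(\pi/2^{k+1})^q\ge1/2$, doubling the output gives a ReLU network $F$ with

$$\|z\|\le F(z)\le2\|z\|.$$

It has depth $O(q^2)$ and size $O(mq)$. Define

$$\widehat R_\phi(z)=\min_{x\in\mathcal X}\{\widehat R(x)+L\,F(z-x)\}.$$

Computing the minimum by a binary tree gives the stated depth and size.

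Since $\widehat R$ is $L$-Lipschitz, $0\le\widehat R_\phi-\widehat R\le3L\operatorname{dist}(\cdot,\mathcal X)$. Integrating (A.4) gives

$$\mathbb E\|\widehat R_\phi-\widehat R\|^2_{L^2(\nu)}\le C\Big(\epsilon^2+\frac1n+\int_0^1h\min\Big\{1,\frac{h^{-d}}n\Big\}\,dh\Big)\le C\Big(\epsilon^2+n^{-2/d}+\frac{\log n}n\Big).$$

By Lemma 4.1, this is absorbed by each bound of Theorem 4.1. ∎
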